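\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\SMF}{\mathrm{SMF}_n}
\newcommand{\Ga}{\Gamma_{\!\alpha}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\du}{\overline{\delta}_p}
\newcommand{\dl}{\underline{\delta}_p}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Between Percolation of Averages and Ordinary Percolation:
Power Means for Trees in the Stochastic Mean Field Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Give the links of the complete graph on $n$ points independent exponential
lengths of mean $n$. For $1<p<\infty$, consider the largest tree whose
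edge-lengths have $p$-th power mean at most $\ell$. The endpoint $p=1$ is
Aldous's percolation of averages, and $p=\infty$ is ordinary percolation.
For every $1<p<\infty$ we express the critical value $\ell_*(p)$, above
which the tree has size of order $n$, through the Riemann map of an explicit
plane domain. As $p\to\infty$ we find
$\ell_*(p)^p\sim 8e^{\gamma-2}p^{-2}$, where $\gamma$ is Euler's constant.
We also locate the change in scaling behavior. At $\ell=\ell_*(p)+\eta$,
every $n\to\infty$ limit point of the mean density of the tree is
$(2+o(1))\eta$ when $1/p\ll\eta\ll1$, as in ordinary percolation, but is at
most $Cp^{-1}\exp(-c/\sqrt{p\eta})$ when $0<\eta\le c/p$.
\end{abstract}

\section{Introduction}

\subsection{Power means}
In the stochastic mean field model $\SMF$, each pair among $n$ points is
joined by a link $e$, and the lengths $d(e)$ are independent exponential
variables of mean $n$. For a tree $\bt$ made of $\size(\bt)=m$ links, put
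\[
A_p(\bt)=\Bigl(m^{-1}\sum_{e\in\bt}d(e)^p\Bigr)^{1/p}.
\]
Define
\[
\du(\ell)=\limsup_n\, n^{-1}E\max\{\size(\bt):\ A_p(\bt)\le \ell,\
\bt\text{ a tree in }\SMF\},
\]
with $\max\emptyset=0$, and define $\dl(\ell)$ in the same way with
$\liminf$. The \emph{critical value} is
$\ell_*(p)=\inf\{\ell:\du(\ell)>0\}$.

Aldous \cite{A98,A05} studied the case $p=1$. In \cite[section 1.3]{A05} he
observes that replacing the average by the maximum, which is our $p=\infty$,
gives the percolation function of the random graph. That function has
critical value $1$ and behaves like $2(\ell-1)$ just above it, so its scaling
exponent is $1$. His numerics indicate quite different behavior for averages.
Power means join the two problems in one family, and this raises two
questions. Where is the critical value for intermediate $p$? And at what
stage does the behavior of ordinary percolation take over?

Throughout, $1<p<\infty$, and we write $\alpha=1/p$ and
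$\Ga=\Gamma(1+\alpha)$. The letters $c,C$ denote positive absolute constants
whose values may change.

\subsection{The critical value}
\label{sec-crit}
Consider the plane curve
\begin{equation}
h(v)=ve^{-i\pi\alpha}-\log v+i\pi\alpha-1,\qquad 0<v<\infty .
\label{def-h}
\end{equation}
Its imaginary part is strictly decreasing and vanishes at
$v_1=\pi\alpha/\sin\pi\alpha>1$, where
$h(v_1)=\pi\alpha\cot\pi\alpha-1-\log v_1<0$. So it is a simple curve
avoiding $[0,\infty)$. Let $\mathcal C_p$ be the curve $\sqrt{2h(v)}$, with
the square root taken in the lower half-plane. It goes to infinity in the
directions $-\pi$ and $-\pi\alpha/2$.

Let $\Omega_p$ be the region between $\mathcal C_p$ and the closed first
quadrant. It has a \emph{narrow end} of angle $\pi\alpha/2$ below the positive
real axis, and a \emph{wide end} containing the second quadrant.

\begin{theorem}\label{T1}
Let $1<p<\infty$. Let $f$ be any conformal map from the upper half-plane
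$\HH$ onto $\Omega_p$ that sends $0$ to the narrow end and $\infty$ to the
wide end. Then the limits
\[
\kappa_0=\lim_{z\to0}\tfrac12 z^{1/p}f(z)^2,\qquad
\kappa_\infty=-\lim_{z\to\infty}\tfrac12 z^{-1}f(z)^2
\]
exist in $(0,\infty)$, and
\[
\ell_*(p)=\frac{\kappa_0\,\kappa_\infty^{1/p}}{\Gamma(1+1/p)} .
\]
Moreover $\dl(\ell)>0$ for every $\ell>\ell_*(p)$.
\end{theorem}

As we approach ordinary percolation the answer takes a closed form.

\begin{theorem}\label{T2}
As $p\to\infty$,
\[
p^2\,\ell_*(p)^p\to 8e^{\gamma-2}\approx1.928,
\]
where $\gamma$ is Euler's constant. Equivalently,
\[
\ell_*(p)=1-\frac{2\log p+2-\gamma-\log 8+o(1)}{p}.
\]
\end{theorem}

The power $p^2$ has an intuitive explanation. The cost $d(e)^p$ changes by a
constant factor when $d(e)$ moves by $1/p$. Within $1/p$ of the percolation
threshold, the large finite clusters have about $p^2$ vertices. So a tree can
manage with about one edge of unit cost for every $p^2$ edges.

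\subsection{Where the percolation exponent appears}
The answer to the second question involves a window of width $1/p$ above the
critical value. Inside the window the density is smaller than any power of
$\ell-\ell_*(p)$.

\begin{theorem}\label{T3}
There are absolute constants $c,C>0$ such that for all $1<p<\infty$ and
$0<\eta\le c/p$,
\[
\du(\ell_*(p)+\eta)\le \frac Cp\exp\Bigl(-\frac{c}{\sqrt{p\eta}}\Bigr).
\]
\end{theorem}

Outside the window we see ordinary percolation, with its exponent $1$ and
its slope $2$, but started from $\ell_*(p)$.

\begin{theorem}\label{T4}
If $\eta\downarrow0$ and $p\eta\to\infty$, then
$\dl(\ell_*(p)+\eta)\sim\du(\ell_*(p)+\eta)\sim2\eta$.
\end{theorem}

So for no finite $p>1$ is there a scaling exponent in the sense of
\cite{A05}. For large $p$ the exponent $1$ nevertheless governs the whole
range $1/p\ll\eta\ll1$. By Theorem \ref{T2} this range begins while $\ell$ is
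still below $1$. Theorem \ref{T3} is an upper bound only; we do not prove a
matching lower bound.

\subsection{The wider picture}
The closest earlier work is \cite{A98}, where the critical value for $p=1$
is identified with the threshold at which a recursive distributional equation
(RDE) ceases to have a solution; see also \cite[section 7.2]{AB}. Section
\ref{sec-PWIT} follows that idea. We know of no earlier study of trees under
other power means.

For \emph{paths} with $p=1$ much more is known. Ding \cite{D} found the
critical window. Ding and Goswami \cite{DG} showed that the density at
$e^{-1}+\eta$ is $\exp(-\Theta(\eta^{-1/2}))$, in place of the cubic law
predicted in \cite{A05}. A\"{\i}d\'ekon and Hu \cite{AH} found the constant
in the exponential. These proofs treat the weight along a path as a random
walk.

Our RDE adds up positive parts, and in this it resembles the Derrida--Retaux
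recursion \cite{CEGM,DR,CDDHLS} and parking on trees \cite{ACCH}. We borrow
from that literature the ideas of following an exponential moment through
the iteration and of reading criticality from a singularity of a generating
function. The form of the bound in Theorem \ref{T3} is the one predicted in
\cite{DR} for their model. Solving a functional equation by conformal mapping
is a classical device for random walks in a quadrant \cite{FIM}.

\subsection{Methodology}
The argument has three steps.
\begin{itemize}
\item We pass to an infinite tree, where $\ell_*(p)^p$ is the largest
Lagrange multiplier for which the RDE has a finite solution
(section \ref{sec-PWIT}).
\item The Laplace transform of that solution satisfies an equation containing
a second unknown function $g$. At the critical multiplier, $g-1$ has a triple
zero (section \ref{sec-RDE}).
\item Although $g$ is unknown, the curves traced by its boundary values are
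known. This identifies $\sqrt{2(g-1)}$ as the Riemann map of $\Omega_p$
(section \ref{sec-map}).
\end{itemize}
Sections \ref{sec-large}, \ref{sec-in} and \ref{sec-out} then prove
Theorems \ref{T2}, \ref{T3} and \ref{T4}.

\section{The infinite-point limit}
\label{sec-PWIT}
In the Poisson weighted infinite tree (PWIT), each vertex has children
$1,2,\ldots$ at distances $\xi_1<\xi_2<\cdots$ forming a rate $1$ Poisson
process, independently for different vertices. It is the local limit of
$\SMF$ \cite{AS}: the part of $\SMF$ reached from a given point by a bounded
number of links of bounded length converges in total variation to the
corresponding part of the PWIT.

For $\lambda\ge0$ define the \emph{surplus} of a finite tree by
\[
b(\bt)=\sum_{e\in\bt}(\lambda-d(e)^p).
\]
A single vertex has surplus $0$. Let $X=X(\lambda)\in[0,\infty]$ be the
supremum of $b(\bt)$ over finite subtrees of the PWIT containing the root.
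If $X_i$ is the same quantity for the subtree at child $i$, then
\begin{equation}
X=\sum_i(\lambda+X_i-\xi_i^p)^+ ,
\label{RDE}
\end{equation}
and $X$ is the increasing limit of the iterates of this recursion started
from $0$. Put
\[
\lambda_*=\sup\{\lambda\ge0:\ X(\lambda)<\infty\text{ a.s.}\}.
\]

\begin{lemma}\label{L-low}
If $\ell^p>\lambda_*$ then $\dl(\ell)>0$.
\end{lemma}

\begin{proof}
Choose $\eps\in(0,1)$ with $\lambda=((1-\eps)\ell)^p>\lambda_*$. Then
$EX=\infty$. So for some $k$ the best surplus $X'$ using only the first $k$
generations, and only the first $k$ children of each vertex, satisfies
$EX'>E(\xi_1^p+\xi_2^p)$.

Let $o_1$ be the root and $o_{j+1}$ the second child of $o_j$. Take the path
$o_1,\ldots,o_{N+1}$. For each $j\le N$ attach the first child of $o_j$,
together with the tree attaining $X'$ at that child. By the law of large
numbers the resulting tree has positive surplus with probability tending to
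$1$ as $N\to\infty$. It lies in a deterministic set $U$ of at most $MN$
vertices, where $M=M(k)$, and we may take $U$ closed under passing to parents
and earlier siblings.

Take $N=\lfloor\eps n/M\rfloor$. Embed $U$ in $\SMF$ breadth first, sending
the children of each vertex to its nearest unused points. The links examined
at each step have not been examined before, and at least $(1-\eps)n$ points
are unused. So the gaps between successive lengths are independent
exponentials of mean at most $1/(1-\eps)$. We can therefore couple the models
so that each embedded length is at most $1/(1-\eps)$ times its PWIT length.
With probability tending to $1$ this gives a tree with at least $N$ edges and
$A_p\le\ell$.
\end{proof}

For upper bounds put $F(\lambda)=\limsup_n n^{-1}E\max b(\bt)$, the maximum
being over trees in $\SMF$. Clearly
\begin{equation}
\du(\ell)\le F(\lambda)/(\lambda-\ell^p)\qquad\text{for }\lambda>\ell^p .
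\label{dF}
\end{equation}
Define a capped recursion on the PWIT by
\begin{equation}
X^u_0=0,\qquad
X^u_{k+1}=\sum_i\bigl(\lambda+\min(X^u_{k,i},u)-\xi_i^p\bigr)^+ .
\label{cap}
\end{equation}

\begin{lemma}\label{L-up}
If $u\ge\lambda>0$ then $F(\lambda)\le2\lambda\sup_kP(X_k^u\ge u)$.
\end{lemma}

\begin{proof}
Call a tree \emph{tight} if its surplus is at least $u$ while every proper
subtree has surplus less than $u$. A tight tree has at least $u/\lambda$
edges. Each of them has $d(e)^p<u+\lambda$, because deleting it leaves two
proper subtrees.

Fix an integer $H\ge1$. Call a vertex \emph{heavy} if it lies in a tight tree
of diameter at most $2H$. If the root of the PWIT is heavy then
$X^u_{2H}\ge u$. This follows by induction from the leaves of the tight tree,
since the surplus below any non-root vertex is under the cap. By local
convergence, the expected number of heavy points in $\SMF$ is at most
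$nP(X^u_{2H}\ge u)+o(n)$.

We claim that a rooted tree $\bt$ in $\SMF$ of height at most $H$ satisfies
\begin{equation}
b(\bt)\le u+2\lambda\,\#\{\text{heavy vertices of }\bt\}.
\label{heavy}
\end{equation}
A \emph{branch at $x$} consists of $x$, some of its children, and all their
descendants. If $b(\bt)\ge u$, take a minimal branch containing a subtree of
surplus at least $u$, and say it is at $x$. This branch is either a union of
two smaller branches, or an edge attached to a smaller branch. So its surplus
is less than $2u$. It contains a tight tree, and hence at least $u/\lambda$
heavy vertices other than $x$. Deleting all its vertices except $x$ and using
induction proves (\ref{heavy}).

Now root an arbitrary tree in $\SMF$ and classify its edges by depth modulo
$H$. Deleting the smallest class removes surplus at most $\lambda n/H$, and
leaves at most $n/H+1$ disjoint trees of height at most $H$. Thus
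\[
F(\lambda)\le(u+\lambda)/H+2\lambda P(X^u_{2H}\ge u).
\]
Let $H\to\infty$.
\end{proof}

If $0<\lambda<\lambda_*$ then $X^u_k\le X<\infty$, and letting $u\to\infty$
gives $F(\lambda)=0$. With (\ref{dF}) and Lemma \ref{L-low} this shows
\begin{equation}
\ell_*(p)^p=\lambda_* ,
\label{ell-lam}
\end{equation}
and also proves the last assertion of Theorem \ref{T1}.

\section{The recursive distributional equation}
\label{sec-RDE}
For a random variable $Y\ge0$ with independent copies $Y_i$, write
\[
\MM_\lambda Y=\lambda+\sum_i(Y_i-\xi_i^p)^+ .
\]
By (\ref{RDE}), the law of $Y=\lambda+X$ is fixed by $\MM_\lambda$. For
$\theta>0$ define
\[
T_Y(\theta)=\Ga\theta^{-\alpha}Ee^{\theta Y},\qquad
R_Y(\theta)=E(Y+\mathcal E/\theta)^\alpha ,
\]
where $\mathcal E$ is an independent exponential variable of mean $1$. The
points $\xi_i^p$ have intensity $\alpha x^{\alpha-1}dx$, whose Laplace
transform is $\Ga\theta^{-\alpha}$. Integration by parts gives
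\begin{equation}
R_Y(\theta)=EY^\alpha+E\int_0^\infty e^{-\theta x}\alpha(Y+x)^{\alpha-1}dx .
\label{R-int}
\end{equation}
So whenever $Ee^{\theta Y}<\infty$, Campbell's formula gives
\begin{equation}
\begin{split}
\log Ee^{\theta\MM_\lambda Y}
&=\lambda\theta+E\int_0^Y(e^{\theta(Y-x)}-1)\,\alpha x^{\alpha-1}dx\\
&=\lambda\theta+T_Y(\theta)-R_Y(\theta).
\end{split}
\label{basic}
\end{equation}

We will use (\ref{basic}) to perturb a fixed point. Suppose that the law of
$Y$ is fixed by $\MM_\lambda$, that $Y'\ge Y$, and that
$Ee^{\theta Y'}<\infty$. Then
\begin{equation}
T_{\MM_{\lambda+\eps}Y'}(\theta)
=T_Y(\theta)\exp\bigl(\eps\theta+a(\theta)-r(\theta)\bigr),
\label{pert}
\end{equation}
where $r=R_{Y'}-R_Y$ and
\begin{equation}
a(\theta)=T_{Y'}(\theta)-T_Y(\theta)
=\Ga\theta^{1-\alpha}\int_0^\infty e^{\theta y}P(Y\le y<Y')\,dy .
\label{a-int}
\end{equation}
\emph{Both $a$ and $r$ are nonnegative and nondecreasing in $\theta$.} For
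$r$ this follows from the concavity of $y\mapsto y^\alpha$.

\begin{lemma}\label{L-stab}
Let $\lambda\ge0$ and $Y=\lambda+X(\lambda)$. If $T_Y(\theta)<1$ for some
$\theta>0$, then $\lambda<\lambda_*$. In particular $\lambda_*>0$.
\end{lemma}

\begin{proof}
Write $T=T_Y(\theta)$. Since $Te^{1-T}<1$, we can choose $\eps>0$ with
$Te^{1-T+\eps\theta}\le1$. The iterates $Y_k$ of $\MM_{\lambda+\eps}$ started
from $Y$ all dominate $Y$. By (\ref{pert}) and induction,
$T_{Y_k}(\theta)\le1$ for all $k$. These iterates dominate those started from
$0$, so $X(\lambda+\eps)<\infty$ a.s. For the last assertion take
$\lambda=0$, $Y=0$ and $\theta$ large.
\end{proof}

Now suppose that $\lambda>0$ and that $Y=\lambda+X$ is a.s.\ finite. The
number of terms in (\ref{RDE}) exceeding $x$ is Poisson with mean
$N(x)=E((Y-x)^+)^\alpha$. Finiteness of $X$ forces $N(1)<\infty$, and so
$m=EY^\alpha<\infty$. For $x,L>0$,
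\[
P(Y>x)\ge1-e^{-N(x)}\ge e^{-m}N(x)\ge e^{-m}L^\alpha P(Y>x+L).
\]
Taking $L$ large shows that $Y$ has an exponential tail. Hence
\[
\theta_0=\sup\{\theta:Ee^{\theta Y}<\infty\}>0 .
\]

The variable $X$ is compound Poisson, with a L\'evy measure $\Pi$ of total
mass $m$. For $\Re\theta<\theta_0$ put
\begin{equation}
\Phi(\theta)=\lambda\theta+\int(e^{\theta x}-1)\,\Pi(dx),\qquad
w(\theta)=\Phi(\theta)+\log\Ga-\alpha\log\theta ,
\label{def-w}
\end{equation}
where for $w$ we exclude the cut $(-\infty,0]$. Thus $e^{\Phi}=Ee^{\theta Y}$
and $e^w=T_Y$.

The function
\[
v(s)=\Ga s^{-\alpha}Ee^{-sY},\qquad s>0,
\]
decreases strictly from $\infty$ to $0$, and it is integrable because
$Y\ge\lambda$. Insert
$y^{\alpha-1}=\Gamma(1-\alpha)^{-1}\int_0^\infty s^{-\alpha}e^{-sy}ds$ into
(\ref{R-int}), and use $\Ga\Gamma(1-\alpha)=\pi\alpha/\sin\pi\alpha$. Then
(\ref{basic}) becomes
\begin{equation}
e^{w(\theta)}-w(\theta)=g(\theta),
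\label{key}
\end{equation}
where
\begin{equation}
g(\theta)=m-\log\Ga+\alpha\log\theta-\lambda\theta
+\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{v(s)\,ds}{\theta+s}.
\label{def-g}
\end{equation}
Note that $g$ is analytic in the whole slit plane
$\mathbb C\setminus(-\infty,0]$. By analytic continuation, (\ref{key}) holds
wherever $w$ is defined.

\begin{proposition}\label{P-crit}
We have $\lambda_*<\infty$. At $\lambda=\lambda_*$ we have
$EY\le e^{\gamma-1}\alpha$ and $\theta_0<\infty$, and
\[
w\ge0\text{ on }(0,\theta_0],\qquad w(\theta_0)=w'(\theta_0-)=0,\qquad
g'(\theta_0)=g''(\theta_0)=0 .
\]
\end{proposition}

\begin{proof}
First take any $\lambda>0$ with $X<\infty$ a.s. By (\ref{key}), $g\ge1$ on
$(0,\theta_0)$. Since $g(\theta)\to-\infty$ as $\theta\to+\infty$, we get
$\theta_0<\infty$. Since $g$ is bounded near $\theta_0$, we also get
$Ee^{\theta_0Y}<\infty$.

We use Landau's theorem \cite[Chapter II, section 5]{W}: the Laplace
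transform of a positive measure is singular at the real endpoint of its
half-plane of convergence. So $w$ has no analytic extension to a neighborhood
of $\theta_0$. If $w(\theta_0)\ne0$, the inverse function theorem applied to
(\ref{key}) would give such an extension. Hence $w(\theta_0)=0$. By Jensen's
inequality,
\[
\lambda\le EY\le\sup_{\theta>0}\frac{\alpha\log\theta-\log\Ga}{\theta}
=\frac{\alpha}{e\,\Ga^{\,p}}\le e^{\gamma-1}\alpha .
\]
Here we used $-\gamma\le p\log\Ga\le0$, which follows from the convexity of
$\log\Gamma$. So $\lambda_*<\infty$. Since $X(\lambda)\uparrow X(\lambda_*)$
as $\lambda\uparrow\lambda_*$, the bound on $EY$ persists at $\lambda_*$, and
everything above applies there.

Now let $\lambda=\lambda_*$. Lemma \ref{L-stab} gives $w\ge0$ on
$(0,\theta_0]$. As $w$ is convex and $w(\theta_0)=0$, we have
$w=O(\theta_0-\theta)$ near $\theta_0$. So $g-1$ has a zero of order $j\ge2$
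at $\theta_0$.

Near $w=0$ we can write $e^w-w-1=\omega(w)^2$ with $\omega$ analytic and
invertible. If $j$ were even, $w=\omega^{-1}(\sqrt{g-1})$ would extend
analytically past $\theta_0$. Therefore $j\ge3$, and
$w=O((\theta_0-\theta)^{3/2})$.
\end{proof}

From now on $Y,\theta_0,\Phi,w,v,g$ refer to $\lambda=\lambda_*$. Put
\[
\sigma(s)=-\frac{\sin\pi\alpha}{\pi}\,s\,v'(s)>0 .
\]
Substituting $s=\theta x$ in (\ref{def-g}) and differentiating gives
\[
\theta g'(\theta)=\alpha-\lambda_*\theta
-\int_0^\infty\frac{\sigma(s)\,ds}{\theta+s}.
\]
This function and its derivative vanish at $\theta_0$. Expanding
$1/(\theta+s)$ to first order about $\theta_0$, with exact remainder, we
obtain
\begin{equation}
\lambda_*=\int_0^\infty\frac{\sigma(s)\,ds}{(\theta_0+s)^2},\qquad
\theta g'(\theta)=-(\theta-\theta_0)^2
\int_0^\infty\frac{\sigma(s)\,ds}{(\theta_0+s)^2(\theta+s)} .
\label{gprime}
\end{equation}
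In particular $g$ is strictly decreasing on $(0,\infty)$, and the zero of
$g-1$ at $\theta_0$ has order exactly $3$.

\section{The conformal map}
\label{sec-map}
By (\ref{def-w}) and (\ref{key}), $g$ extends continuously from $\HH$ to the
negative axis. There $w(-s)=\log v(s)-i\pi\alpha$, so
\begin{equation}
g(-s)-1=h(v(s)),\qquad s>0,
\label{bdry}
\end{equation}
with $h$ as in (\ref{def-h}). The unknown law of $Y$ thus affects only the
parametrization of this boundary curve. Also, uniformly in the closed upper
half-plane,
\begin{equation}
g(\theta)\sim\Ga\theta^{-\alpha}\quad(\theta\to0),\qquad
g(\theta)\sim-\lambda_*\theta\quad(\theta\to\infty).
\label{ends}
\end{equation}
The first relation follows from (\ref{key}). The second follows from
(\ref{def-g}) when $\Re\theta\ge0$. When $\Re\theta\le0$ it follows from
(\ref{key}), because $|\Phi(\theta)-\lambda_*\theta|\le2m$ there.

\begin{lemma}\label{L-zero}
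The function $g-1$ has no zero in $\HH$.
\end{lemma}

\begin{proof}
Define $s_1$ by $v(s_1)=v_1$. By (\ref{bdry}), $\Im g(-s)$ is negative for
$s<s_1$ and positive for $s>s_1$. Consider
\[
J(\theta)=\frac{(\theta+s_1)(g(\theta)-1)}{(\theta_0-\theta)^3}.
\]
It is analytic in $\HH$ and continuous up to $\mathbb R\setminus\{0\}$. Its
imaginary part vanishes on the positive axis, and is negative on the negative
axis except at $-s_1$. By (\ref{ends}), $J\to0$ at infinity and
$J=o(1/|\theta|)$ at $0$. The Phragm\'en--Lindel\"of principle, applied after
the inversion $\theta\mapsto-1/\theta$, gives $\Im J\le0$ in $\HH$. The strong
maximum principle then gives $\Im J<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By Lemma \ref{L-zero} there is an analytic branch $f=\sqrt{2(g-1)}$ in $\HH$,
continuous up to $\mathbb R\setminus\{0\}$ and positive on $(0,\theta_0)$.
Passing above the triple zero at $\theta_0$ changes $\arg f$ by $-3\pi/2$. So
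$f$ maps $(0,\infty)$ onto the boundary of the first quadrant. By
(\ref{ends}),
\begin{equation}
f(\theta)\sim\sqrt{2\Ga}\,\theta^{-\alpha/2}\quad(\theta\to0),\qquad
f(\theta)\sim i\sqrt{2\lambda_*\theta}\quad(\theta\to\infty).
\label{f-ends}
\end{equation}
The first relation puts $f(-s)$ in the lower half-plane for small $s$. By
(\ref{bdry}) and continuity, $f$ maps $(-\infty,0)$ onto $\mathcal C_p$.

These two curves divide the plane into three regions: the first quadrant,
$\Omega_p$, and the region below $\mathcal C_p$. Since $f\to\infty$ at $0$
and at $\infty$, the argument principle shows that the number of preimages in
$\HH$, counted with multiplicity, is constant on each region. We evaluate it
at points of large modulus, whose preimages must be near $0$ or $\infty$.

By (\ref{f-ends}), such points with argument $\pi/4$ or $-3\pi/4$ have no
preimage. Any preimage $\theta$ of $\sqrt{2\lambda_*L}\,e^{3\pi i/4}$ has
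$\theta/L\to i$ as $L\to\infty$. Hurwitz's theorem, applied to
$f(Lz)/\sqrt L$, shows that for large $L$ there is exactly one. So the three
counts are $0,1,0$. Being an open map, $f$ also omits the two curves. Hence
$f$ maps $\HH$ conformally onto $\Omega_p$, with the ends as specified.

For this map $\kappa_0=\Ga$ and $\kappa_\infty=\lambda_*$, so the formula
follows from (\ref{ell-lam}). Every other admissible map has the form $f(Lz)$
with $L>0$, and this rescaling leaves $\kappa_0\kappa_\infty^{1/p}$ unchanged.
\end{proof}

\section{The large $p$ limit}
\label{sec-large}
\subsection{Estimates uniform in $p$}
Rescale by setting
\[
\Psi(z)=\frac{\Phi(\theta_0z)}{\alpha},\qquad
G(z)=\frac{g(\theta_0z)-1}{\alpha^2},\qquad
B=\frac{\lambda_*\theta_0}{\alpha^2}.
\]
The conditions $w(\theta_0)=w'(\theta_0-)=0$ say that
\begin{equation}
\log\theta_0=\Psi(1)+p\log\Ga,\qquad \Psi'(1)=1 .
\label{norm}
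\end{equation}
Now $\Psi(0)=0$, and $\Psi'$ is the Laplace transform of a positive measure.
So $|\Psi'|\le1$ on $\Re z\le1$. In particular $0\le\Psi(1)\le1$ and
$e^{-\gamma}\le\theta_0\le e$.

Equations (\ref{key}) and (\ref{gprime}) become
\begin{gather}
G=\alpha^{-2}(e^{\alpha\tau}-\alpha\tau-1),\qquad
\tau(z)=\Psi(z)-\Psi(1)-\log z, \label{G-tau}\\
B=\int_0^\infty\mu(x)\,dx,\qquad
zG'(z)=-(z-1)^2\int_0^\infty\frac{\mu(x)\,dx}{z+x}, \label{G-mu}
\end{gather}
where $G(1)=0$ and
\begin{equation}
\mu(x)=\frac{\sigma(\theta_0x)}{\alpha^2(1+x)^2}
=\frac{\sin\pi\alpha}{\pi\alpha}\,x^{-\alpha}
e^{\alpha(\Psi(-x)-\Psi(1))}\,\frac{1+x\Psi'(-x)}{(1+x)^2}.
\label{def-mu}
\end{equation}

\begin{lemma}\label{L-unif}
For all $1<p<\infty$,
\begin{gather*}
\mu(x)\le Cx^{-\alpha}(1+x)^{-3/2}\quad(x>0),\qquad
c\alpha^2\le\lambda_*\le C\alpha^2,\\
w((1-s)\theta_0)\ge c\,\alpha s^{3/2}\quad(0<s<1).
\end{gather*}
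\end{lemma}

\begin{proof}
Put $y=\theta_0x$ and $\chi=-\alpha\Psi(-x)=-\log Ee^{-yY}$. Campbell's
formula, with $Y^\alpha\le1+\alpha Y$ and $EY\le\alpha$, gives
\[
\chi\le\lambda_*y+E[Y^\alpha(1-e^{-yY})]
\le\alpha^2Bx+1-e^{-\chi}+\alpha^2 .
\]
Since $\chi\ge(1-e^{-\chi})+\frac12(1-e^{-\chi})^2$, it follows that
$1-e^{-\chi}\le\alpha\sqrt{2Bx+2}$. By convexity $\alpha x\Psi'(-x)\le\chi$,
and also $\chi e^{-\chi}\le1-e^{-\chi}$. Therefore
\[
\mu(x)\le\frac{\sin\pi\alpha}{\pi\alpha}\,x^{-\alpha}\,
\frac{1+\sqrt{2Bx+2}}{(1+x)^2}.
\]
The first factor lies between $c(1-\alpha)$ and $C(1-\alpha)$. Integrating
gives $B\le C(1+\sqrt B)$. So $B\le C$, which proves both upper bounds.

Since $0\le\Psi'\le1$ on $(-\infty,1]$, formula (\ref{def-mu}) gives
$\mu(x)\ge c(1-\alpha)x^{-\alpha}$ on $(0,1)$. Thus $B\ge\int_0^1\mu\ge c$.
By (\ref{G-mu}) it also follows that $G(1-s)\ge cs^3$. So
$e^w-w-1\ge c\alpha^2s^3$ at $(1-s)\theta_0$. As $w\ge0$, this gives the last
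bound.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
Let $\alpha\to0$. The functions $\Psi$ are $1$-Lipschitz on $\Re z\le1$. So
every sequence of values of $\alpha$ has a subsequence along which they
converge there, locally uniformly, to a function $\Psi_0$ that is analytic in
the interior. By (\ref{def-mu}), Lemma \ref{L-unif} and dominated convergence,
\[
\mu\to\mu_0(x)=\frac{1+x\Psi_0'(-x)}{(1+x)^2}\ \text{ in }L^1,\qquad
B\to B_0=\int_0^\infty\mu_0\in(0,\infty).
\]
Hence $G$ converges locally uniformly in the slit plane to the function $G_0$
determined by $G_0(1)=0$ and by (\ref{G-mu}) with $\mu_0$ in place of $\mu$.

On $(0,\infty)$ the only zero of $G_0$ is a triple zero at $1$. By Lemma
\ref{L-zero}, reflection and Hurwitz's theorem, it has no non-real zero. So
\[
Q(z)=\frac{(zG_0'(z))^2}{2G_0(z)}
\]
is analytic in the slit plane, and $Q(1)=0$.

By (\ref{G-tau}), $G_0=\frac12(\Psi_0(z)-\Psi_0(1)-\log z)^2$ when $\Re z<1$.
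There we have
\[
Q(z)=(1-z\Psi_0'(z))^2 .
\]
The right side has no cut. So $Q$ is entire, $Q(0)=1$, and
$|Q(z)|\le(1+|z|)^2$ on $\Re z\le0$. As $z\to\infty$ in $\Re z\ge0$, formula
(\ref{G-mu}) gives $G_0'(z)\to-B_0$, and so $Q(z)\sim-B_0z/2$. By Liouville's
theorem $Q$ is a polynomial, and its degree must be $1$. Hence
\[
Q(z)=1-z,\qquad B_0=2 .
\]
It follows that $\Psi_0'(z)=(1-\sqrt{1-z})/z$, and
\[
\Psi_0(1)=\int_0^1\frac{dz}{1+\sqrt{1-z}}=2-\log4 .
\]
These values do not depend on the subsequence. Since $p\log\Ga\to-\gamma$,
equation (\ref{norm}) gives $\theta_0\to e^{2-\gamma}/4$. Finally
$p^2\lambda_*=B/\theta_0\to8e^{\gamma-2}$. \qed

\section{Inside the window}
\label{sec-in}
We now prove Theorem \ref{T3}. Just above $\lambda_*$ the RDE has no finite
solution. We show that the capped recursion (\ref{cap}) nevertheless keeps a
bounded exponential moment, even for a large cap. The tool is (\ref{pert}),
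used at two nearby values of $\theta$.

Let $0<s\le1/2$ and $0<\eps\le\alpha^2$, to be related below. Put
\[
\lambda=\lambda_*+\eps,\qquad u=1/s,\qquad\theta_1=(1-s)\theta_0 .
\]
Note that $\lambda\le2\le u$. On the PWIT, starting from the critical
variable $Y$, define
\[
Y_0=Y,\qquad \tilde Y_k=\MM_\lambda Y_k,\qquad
Y_{k+1}=\max\bigl(Y,\min(\tilde Y_k,u+\lambda)\bigr).
\]
Here $\MM_\lambda$ uses the copies of $Y_k$ at the children of the root. By
induction,
\[
Y\le Y_k\le Y_{k+1}\le\tilde Y_k,\qquad \lambda+X^u_k\le\tilde Y_k .
\]

Fix $k$ and apply (\ref{pert}) with $Y'=Y_k$. For $j=0,1$ write $a_j,r_j,T_j$
for the values of $a,r,T_Y$ at $\theta_j$. Put $y_j=\eps\theta_j+a_j-r_j$,
which is nonnegative because $\tilde Y_k\ge Y$. Then
\[
\Delta_j:=T_{\tilde Y_k}(\theta_j)-T_{Y_k}(\theta_j)=T_j(e^{y_j}-1)-a_j .
\]
Formula (\ref{a-int}), for the pair $Y_k\le\tilde Y_k$, shows that
$0\le\Delta_1\le\Delta_0$.

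Suppose $a_0+\eps\theta_0\le1$. Since $T_0=1$,
\[
\Delta_0\le y_0+y_0^2-a_0\le\eps\theta_0-r_0+(a_0+\eps\theta_0)^2 .
\]
Since $T_1\ge1$ and $T_1(e^{y_1}-1)\ge a_1$,
\[
\Delta_1=(e^{y_1}-1)+(1-T_1^{-1})\,T_1(e^{y_1}-1)-a_1
\ge\eps\theta_1-r_1+(1-T_1^{-1})a_1 .
\]
We know $r_1\le r_0$, and Lemma \ref{L-unif} gives
$1-T_1^{-1}\ge c\alpha s^{3/2}$. For the pair $Y\le Y_k$ the integrand in
(\ref{a-int}) vanishes beyond $u+\lambda\le2/s$, so $a_1\ge ca_0$. Combining
these facts, there is an absolute constant $c_1\in(0,1]$ such that
\begin{equation}
c_1\alpha s^{3/2}a_0\le\eps\theta_0s+(a_0+\eps\theta_0)^2
\qquad\text{whenever }a_0+\eps\theta_0\le1 .
\label{gap}
\end{equation}

Now relate $\eps$ and $s$ by
\begin{equation}
\eps\theta_0=(c_1\alpha s/32)^2,
\label{eps-s}
\end{equation}
and put $D=c_1\alpha s^{3/2}/32$. Then $\eps\theta_0s=D^2$ and
$\eps\theta_0\le D/2$.

We claim that $a_0\le D$ at every step $k$. At $k=0$ we have $a_0=0$. If the
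claim holds at step $k$, then $y_0\le3D/2$ at that step. Because
$Y_{k+1}\le\tilde Y_k$, at step $k+1$ we have $a_0\le e^{3D/2}-1\le3D$. Then
(\ref{gap}) improves this to $32Da_0\le D^2+(4D)^2$, which proves the claim.

Consequently, for every $k$,
\[
Ee^{\theta_0X^u_k}\le Ee^{\theta_0\tilde Y_k}
=e^{y_0+\alpha\Psi(1)}\le e^{2\alpha}.
\]
Markov's inequality for $e^{\theta_0X^u_k}-1$ gives
$P(X_k^u\ge u)\le C\alpha e^{-c/s}$. By Lemmas \ref{L-up} and \ref{L-unif},
\[
F(\lambda_*+\eps)\le C\alpha^3e^{-c/s}.
\]

Finally let $\ell=\ell_*(p)+\eta$ with $p\eta\le1$, and take
$\eps=2(\ell^p-\lambda_*)$. Lemma \ref{L-unif} shows that $\ell_*(p)$ is
bounded away from $0$ and $\infty$. So $\eps$ is within constant factors of
$\alpha^2p\eta$, and the $s$ given by (\ref{eps-s}) is within constant factors
of $\sqrt{p\eta}$. The conditions $s\le1/2$ and $\eps\le\alpha^2$ hold once
$p\eta\le c$. By (\ref{dF}),
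\[
\du(\ell)\le\frac{2F(\lambda_*+\eps)}{\eps}\le C\alpha s^{-2}e^{-c/s}.
\]
Decreasing $c$ absorbs the factor $s^{-2}$, and Theorem \ref{T3} follows. \qed

\section{Outside the window}
\label{sec-out}
We now prove Theorem \ref{T4}. Let $\mathcal G_t$ be the random graph formed
by the links of length at most $t$. Let $N_t$ be the total size of a
Poisson$(t)$ Galton--Watson tree, and put $\rho(t)=P(N_t=\infty)$. Then
$\rho(t)\sim2(t-1)$ as $t\downarrow1$, and for $t\ge1$,
\[
P(N_t=k)=e^{-tk}(tk)^{k-1}/k!\le k^{-3/2}.
\]
We use the standard fact \cite[Chapter 2]{vdH} that for fixed $t>1$ the graph
$\mathcal G_t$ converges locally in probability to this tree, with membership
of the giant component corresponding to survival.

Let $\ell=\ell_*(p)+\eta$. We always let $n\to\infty$ first, and $o(1)$
refers to the subsequent limit $\eta\to0$, $p\eta\to\infty$. Put
$t=p^{2/p}\ell$. By Theorem \ref{T2}, $p^{2/p}\ell_*(p)=1+O(1/p)$. So
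\[
t^p=p^2\ell^p,\qquad t=1+(1+o(1))\eta .
\]

\paragraph{Upper bound.}
A tree with $M$ edges and $A_p\le\ell$ has at most $M/p^2$ edges longer than
$t$. Deleting them leaves at most $M/p^2+1$ subtrees of $\mathcal G_t$. So
for any $K\ge1$,
\[
M\le K(M/p^2+1)
+\#\{\text{points in components of }\mathcal G_t\text{ of size}>K\}.
\]
Take $K=p/\eta$, so that $K/p^2=o(1)$ and $K^{-1/2}=o(\eta)$. Then
\[
\du(\ell)\le\frac{\rho(t)+CK^{-1/2}}{1-K/p^2}=(2+o(1))\eta .
\]

\paragraph{Lower bound.}
Fix $0<\beta<1$. Put $t'=1+(1-\beta)\eta$, $\rho=\rho(t')$ and $K=\eta^{-2}$.
We prune the giant component of $\mathcal G_{t'}$. For $k\le K$, call one of
its edges a \emph{$k$-twig} if deleting that edge detaches a tree with $k$
vertices.

Divided by $n$, the number of $k$-twigs converges in probability to
$t'\rho P(N_{t'}=k)$. The corresponding limit for all remaining edges of the
giant is at most $t'\rho P(N_{t'}>K)\le C\rho\eta$. Given the graph, the
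ratios $d(e)/t'$ are independent and asymptotically uniform on $[0,1]$.

Delete each $k$-twig with $(d(e)/t')^p>k/K$, together with the tree that it
carries. What remains is connected. A $k$-twig is selected for deletion with
limiting probability $1-(k/K)^{1/p}\le p^{-1}\log(K/k)$. So the density of
lost vertices is at most
\[
\frac{t'\rho}{p}\sum_{k\le K}k^{-1/2}\log(K/k)
\le\frac{C\rho}{p\eta}=o(\rho).
\]
A uniform variable $U$ satisfies $E[U^p;\,U^p\le x]\le x/p$ for $0<x\le1$.
Hence the sum of $d(e)^p$ over retained edges, divided by $n$, is in the limit
at most
\[
\frac{C\rho\,(t')^p}{p}\Bigl(\sum_{k\le K}k^{-3/2}\,\frac kK+\eta\Bigr)
\le\frac{C\rho\,\eta\,(t')^p}{p}.
\]
So, with probability tending to $1$ as $n\to\infty$, a spanning tree $\bt$ of
the pruned giant has $(1+o(1))\rho n$ edges and
\[
A_p(\bt)^p\le\frac{C\eta\,(t')^p}{p}
=C\,p\eta\,e^{-(\beta+o(1))p\eta}\,\ell^p\le\ell^p .
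\]
Thus $\dl(\ell)\ge(2(1-\beta)+o(1))\eta$. Letting $\beta\downarrow0$ completes
the proof. \qed

\section{Final remarks}
\subsection{Connected edge-sets}
The comparison with percolation in \cite{A05} is phrased for connected
edge-sets, and Theorems \ref{T1}--\ref{T3} hold for these too. Indeed, replace
a connected edge-set by its minimum spanning tree. Each discarded edge of
positive surplus closes a different cycle of $\mathcal G_{\lambda^{1/p}}$.
For $\lambda<1$ the expected number of such cycles is bounded, so
$F(\lambda)$ is unchanged. Since $\lambda_*\le e^{\gamma-1}<1$, only such
$\lambda$ are needed.

\subsection{Paths}
The expected number of $m$-step paths with $A_p^p\le\lambda$ is at most
$n(e^{\lambda\theta}\Ga\theta^{-\alpha})^m$, for every $\theta>0$. So paths of
length of order $n$ require
$\ell^p\ge1/(ep\,\Ga^{\,p})\sim e^{\gamma-1}/p$. By Theorem \ref{T2}, allowing
branching lowers the critical mean cost by a factor at least of order $p$.

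\subsection{The endpoint $p=1$}
We excluded $p=1$ because the integral term in (\ref{def-g}) then degenerates
to $1/\theta$, leaving no unknown function to find. The double zero of $g'$
then occurs at $\lambda=1/4$. The numerical estimates in \cite{A98,A05} are
somewhat higher, as one would expect when a transition is very flat.

\subsection{The crossover function}
Theorems \ref{T3} and \ref{T4} suggest that $p\,\du(\ell_*(p)+x/p)$ converges
as $p\to\infty$, to a function of $x$ that behaves like
$\exp(-\Theta(x^{-1/2}))$ near $0$ and like $2x$ near $\infty$. We have not
proved this convergence. It would be interesting to know whether the limit is
as explicit as the constant in Theorem \ref{T2}.

\end{document}
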